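# Scenario-Tree Polymatroids, Submodularity, and Multi-Echelon Inventory Games with Independent Log-Concave Demands

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a separable concave maximization problem over the polymatroid of a scenario tree, in which the linear coefficients are sums of independent log-concave random variables. Under a matching log-concavity condition on the nonlinear term, we prove that the optimal value is submodular in the dispersions of these variables. Our motivation is the game in which retailers with stationary, independent, log-concave demands share a multi-echelon inventory system and choose a batch size for its top stage. For the serial system of Clark and Scarf, with any number of stages, we show that this game is submodular. The result fails for every larger class of demand distributions. Such a theorem was previously known for the single-period newsvendor game. For distribution trees, evaluated under the standard balance relaxation, the game always has a population monotonic allocation scheme. However, unlike its deterministic counterpart studied by He, Zhang and Zhang [12], the stochastic one-warehouse multiple retailer game need not be submodular.

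**Key Words:** Polymatroid Optimization, Log-Concavity, Dispersive Order, Cooperative Games, Clark–Scarf Model

## 1 Introduction

Firms that share a supply chain save money in two ways. They consolidate orders into larger shipments, and they pool the stock that protects them against uncertain demand. In practice the two savings arise together, in a system where stock is held at several stages and is replenished repeatedly. The partnership lasts only if its cost can be divided so that no group wishes to leave, and it grows easily only if no member loses when a new one is admitted.

Both requirements can be met when the cost $V(S)$ of a coalition $S$ is submodular. *First*, the Shapley value and all marginal cost vectors then lie in the core (Shapley [21]). *Second*, these rules are population monotonic: nobody's share rises as the coalition grows (Sprumont [22]). *Finally*, testing a proposed allocation, or selecting the most profitable set of markets to serve, becomes a submodular minimization problem and takes polynomially many evaluations of $V$.

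For consolidation under deterministic demand, submodularity is well understood. Anily and Haviv [1] proved it for joint replenishment under power-of-two policies with a major and minor setup cost structure. He, Zhang and Zhang [12] proved it for all normalized, nondecreasing, submodular setup costs, and for the one-warehouse multiple retailer game. They derived these results from a structural theorem on polymatroid optimization.

For pooling under random demand, the corresponding theory concerns the single-period newsvendor game. Its core is nonempty (Müller et al. [15]), and core allocations can be obtained from stochastic programming duality (Chen and Zhang [6]). Özen et al. [16] showed that the game need not be submodular even when demands are independent. The closest result to ours is due to Chen, Gao, Hu and Wang [5], who proved that it is submodular when demands are independent and have log-concave densities.

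This paper asks whether submodularity survives in the basic dynamic model of a supply chain, the serial system of Clark and Scarf [7], when every coalition operates optimally. For normal demands without batching the answer follows by scaling, since the cost is an additive term plus a multiple of the standard deviation of total demand. We know of no earlier answer for general log-concave demands. The newsvendor theorem cannot simply be applied stage by stage, because each stage passes upstream a nonlinear penalty that itself depends on the coalition.

As we shall see in Section 3, the optimal cost of an $m$-stage system without batching is, up to an additive set function,

$$
\begin{array}{ll}
\max & \mathbb E\,[(D_1+\cdots+D_m)\,x]\\
\text{s.t.} & -H_{k+1}\le \mathbb E\,[x\mid D_{k+1},\dots,D_m]\le b,\qquad k=0,\dots,m-1,\\
& \mathbb E\,x=0 .
\end{array}\tag{1}
$$

Here $x$ is a function of the coalition's lead time demands $D_1,\dots,D_m$, the $H_k$ are holding cost rates, and $b$ is the backlog cost rate. In the variable $b-x$, the constraints are capacities on the nodes of a scenario tree, so they describe the bases of a polymatroid. The theorem of [12] gives submodularity of the optimal value along coordinate directions, that is, scenario by scenario. A new retailer changes the coefficients of all scenarios at once. We therefore need submodularity along *stochastically independent* directions.

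Our main contributions are the following. In the games, demands are stationary, independent across retailers and periods, and log-concave, and batching occurs at the top stage only.

- We prove that the optimal value of a generalization of (1) is submodular in the dispersions of its independent log-concave components (Theorem 1).
- We deduce that the serial game is submodular for any number of stages, even when each coalition chooses its own batch size (Theorem 2). This includes the pooling game of the $(r,Q)$ model. The optimal cost is also submodular and componentwise concave in the lead times (Corollary 2).
- We show that no distribution can be added to the log-concave class without losing submodularity of the game (Theorem 3).
- We show that the stochastic one-warehouse multiple retailer game need not be submodular (Example 3). Nevertheless, under the balance relaxation, the game on every distribution tree has an explicit population monotonic allocation scheme (Theorem 4).

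Section 2 develops the structural result, Section 3 applies it to the games, and Section 4 concludes.

## 2 A Structural Result on Stochastic Polymatroid Optimization

We begin with the concepts that we need. All random variables are assumed integrable. A function $g$ on a lattice is *submodular* if
$$g(t\vee t')+g(t\wedge t')\le g(t)+g(t').$$
On a finite product of chains, it suffices to check this for points that differ in two coordinates [23, Section 2.6]. If $g(t,Q)$ is submodular on the product of a lattice and a chain, then $\inf_Q g(t,Q)$ is submodular in $t$, provided it is finite [23, Section 2.7].

A random variable is *log-concave* if it is constant or has a log-concave density. Such variables have finite moments of all orders. The class is closed under affine maps, independent sums, conditioning on an interval, and weak limits [19]. We also use Prékopa's theorem [17]: integrating out some arguments of a log-concave function leaves a log-concave function.

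**Example 1.** Normal, uniform, exponential and logistic variables are log-concave. So are gamma and Weibull variables with shape parameter at least one, and truncations of all of these.

Let $q_\xi$ denote the quantile function of $\xi$. In the *dispersive order*, $\xi\le_d\bar\xi$ means that $q_{\bar\xi}-q_\xi$ is nondecreasing on $(0,1)$. For instance, $t\xi\le_d \bar t\xi$ whenever $0\le t\le\bar t$. The following result is due to Lewis and Thompson [14]; see also [20, Section 3.B].

**Lemma 1.** *Let $\eta$ be log-concave and independent of $\xi$ and $\bar\xi$. If $\xi\le_d\bar\xi$, then $\eta+\xi\le_d\eta+\bar\xi$. In particular, $\eta\le_d\eta+\xi$ for every $\xi$ independent of $\eta$.*

Let $\mathcal C$ be the class of functions that are continuous and concave on a nonempty compact interval, called the domain, and equal $-\infty$ elsewhere. Fix $f\in\mathcal C$, compact intervals
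$$\operatorname{dom}f=I_0\supseteq I_1\supseteq\cdots\supseteq I_m=\{\theta^*\},\qquad I_k=[l_k,u_k],$$
and independent random variables $a_1,\dots,a_m$. We consider the problem

$$
\begin{array}{lll}
g[f]= & \max & \mathbb E\,[\,f(x)+(a_1+\cdots+a_m)\,x\,]\\
&\text{s.t.} & \mathbb E\,[x\mid a_{k+1},\dots,a_m]\in I_k,\qquad k=0,\dots,m,
\end{array}\tag{2}
$$

where $x$ is a measurable function of $(a_1,\dots,a_m)$.

To see the connection with [12], suppose that there are finitely many scenarios $\omega$ and that $l_k=0$ for $k<m$. The constraints bound the sums of the nonnegative variables $\mathbb P(\omega)x(\omega)$ over a laminar family, and fix their total. Thus (2) maximizes a separable concave function over the bases of a polymatroid. We allow a continuum of scenarios, and lower as well as upper bounds.

### 2.1 A Recursion for the Optimal Value

For $f\in\mathcal C$ and a random variable $a$, define

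$$
f^*(y)=\max_\theta\{f(\theta)+\theta y\},\qquad T_af(\theta)=\inf_y\{\mathbb E f^*(y+a)-\theta y\}.\tag{3}
$$

By conjugate duality, $f(\theta)=\inf_y\{f^*(y)-\theta y\}$. If $\operatorname{dom}f=[l,u]$ with $l<u$, the *slope variable* $X_f$ is the derivative of $f$ at a uniformly distributed point of $[l,u]$. Since $f'$ is nonincreasing,

$$
f^*(y)=f(l)+ly+(u-l)\,\mathbb E(X_f+y)^+ .\tag{4}
$$

Conversely, any value $f(l)$ and any integrable distribution of $X_f$ determine a member of $\mathcal C$ with domain $[l,u]$.

**Lemma 2.** *Let $f\in\mathcal C$.*

*(i) $T_af$ belongs to $\mathcal C$, has the same domain as $f$, and satisfies $(T_af)^*(y)=\mathbb Ef^*(y+a)$. If the domain is not a point, the slope variable of $T_af$ is distributed as the independent sum $X_f+a$. Moreover, $T_aT_{a'}=T_{a+a'}$ for independent $a$ and $a'$.*

*(ii) For $\theta\in\operatorname{dom}f$, we have $T_af(\theta)=\max\{\mathbb E[f(x)+ax]: x=x(a),\ \mathbb Ex=\theta\}$, and a maximizer can be chosen measurable in $(\theta,a)$.*

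*(iii) If $f_M\in\mathcal C$ decreases pointwise to $f$ as $M\to\infty$, then $T_af_M$ decreases pointwise to $T_af$.*

*Proof.* Let $\operatorname{dom}f=[l,u]$. Parts (i) and (ii) are immediate if $l=u$, so suppose $l<u$. By (4), $\mathbb Ef^*(y+a)$ is the conjugate of the function on $[l,u]$ with value $f(l)+l\,\mathbb Ea$ at $l$ and slope variable $X_f+a$. This proves (i).

For (ii), the inequality $f(x)+ax\le f^*(y+a)-xy$ shows that no feasible $x$ has value above $T_af(\theta)$. If $\theta$ is an endpoint, the description just given yields $T_af(\theta)=f(\theta)+\theta\,\mathbb Ea$, which $x\equiv\theta$ attains. Otherwise, let $-y$ be the right derivative of $T_af$ at $\theta$. This $y$ attains the infimum in (3), so $\theta$ lies between the expected left and right derivatives of $f^*$ at $y+a$. A convex combination $x$ of these two derivatives, with a weight depending measurably on $\theta$, has mean $\theta$ and makes the inequality tight.

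For (iii), fix $y$ and let $c=\lim_M f_M^*(y)\ge f^*(y)$. The sets $\{\theta:f_M(\theta)+\theta y\ge c\}$ are nonempty, compact and nested. A common point shows that $f^*(y)=c$. Now apply monotone convergence in (3) and interchange the infima over $M$ and $y$. $\square$

Write $f|_I$ for the restriction of $f$ to $I$. Problem (2) is solved by the recursion

$$
f_0=f,\qquad f_k=(T_{a_k}f_{k-1})|_{I_k},\qquad g[f]=f_m(\theta^*).\tag{5}
$$

Indeed, let $x$ be feasible and put $x_k=\mathbb E[x\mid a_{k+1},\dots,a_m]$. Then $\mathbb E[a_kx]=\mathbb E[a_kx_{k-1}]$, and Lemma 2(ii), applied conditionally, gives
$$\mathbb E[f_{k-1}(x_{k-1})+a_kx_{k-1}]\le\mathbb Ef_k(x_k).$$
Summing over $k$ gives $g[f]\le f_m(\theta^*)$. Choosing the maximizers of Lemma 2(ii) for $k=m,\dots,1$ gives equality.

In terms of slope variables, (5) alternates convolution and truncation. This pattern is familiar from computational work on serial systems [24].

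We also need the conjugate form of (5). Let $G_k=f_k^*$. The minimax theorem gives

$$
\tilde G_k(y)=\mathbb E\,G_{k-1}(y+a_k),\qquad G_k(y)=\inf_z\Big\{\tilde G_k(z)+\max_{\theta\in I_k}\theta(y-z)\Big\},\qquad g[f]=G_m(0).\tag{6}
$$

Call $f\in\mathcal C$ *regular* if its domain is a point or $X_f$ is log-concave. Affine and concave quadratic functions on an interval are regular.

Write $f\preceq\bar f$ if $\operatorname{dom}\bar f\subseteq\operatorname{dom}f$ and $\bar f-f$ is concave on $\operatorname{dom}\bar f$. This relation is transitive and is preserved by restriction. For functions with the same nondegenerate domain, it says exactly that $X_f\le_dX_{\bar f}$. To handle different domains we use

$$
\varphi_M(\theta)=\max_{\theta'\in\operatorname{dom}\bar f}\{\bar f(\theta')-f(\theta')-M|\theta-\theta'|\}.\tag{7}
$$

If $f\preceq\bar f$, then $\varphi_M$ is concave and Lipschitz on $\mathbb R$. The function $f+\varphi_M$ has the same domain as $f$ and decreases pointwise to $\bar f$ as $M\to\infty$.

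**Lemma 3.** *Let $a$ be log-concave.*

*(i) Regularity is preserved by $T_a$, by restriction to a subinterval, and by sums of functions whose domains intersect.*

*(ii) If $f\preceq\bar f$, then $T_af\preceq T_a\bar f$.*

*(iii) If $f$ is regular and $\xi\le_d\bar\xi$, then $T_\xi f\preceq T_{\bar\xi}f$.*

*Proof.* The operator $T_a$ adds $a$ to the slope variable, and restriction conditions a log-concave slope variable on an interval. Both preserve log-concavity.

For sums, we may restrict to the common domain and assume that it is not a point and that neither function is affine. A density $p$ that is positive and continuous on an open interval, with quantile function $q$, is log-concave if and only if $p\circ q$ is concave [2, Proposition A.1]. Hence a nonaffine $f$ is regular if and only if, in the interior of its domain, it is twice continuously differentiable and $-1/f''$ is positive and concave. If two functions have $-1/f''$ equal to $J_1$ and $J_2$, their sum has $J_1J_2/(J_1+J_2)$. This expression is concave and nondecreasing in $(J_1,J_2)$, which proves (i).

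Part (iii), and part (ii) for equal domains, follow from Lemmas 1 and 2(i). In general we obtain that $T_a(f+\varphi_M)-T_af$ is concave for every $M$, and Lemma 2(iii) completes the proof. $\square$

### 2.2 Increasing the Dispersion of Two Components

The next lemma is the main step of the paper. It states that two increases in dispersion remain substitutes after any number of rounds of (6). The functions $G_k(y)$ need not be submodular in the two increases for fixed $y$, so this property cannot serve as an induction hypothesis. We instead propagate an upper bound on their cross derivative. The bound has no fixed sign, but each minimization in (6) turns it into a covariance, and that covariance is nonpositive.

**Lemma 4.** *Let $a_1,\dots,a_m$ be log-concave. Let $f$ be regular, let $f\preceq\bar f$ with $I_1\subseteq\operatorname{dom}\bar f$, and let $\xi\le_d\bar\xi$ have finite variances. Then*

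$$
g[T_{\bar\xi}\bar f]+g[T_\xi f]\le g[T_\xi\bar f]+g[T_{\bar\xi}f].\tag{8}
$$

*Proof.* We proceed in four steps.

*Step 1: Reductions.* By (5), (7) and Lemma 2(iii), it suffices to treat $\bar f=f+\varphi$ with $\varphi$ concave and Lipschitz. All four functions in (8) then have the same domain $I_0=[l,u]$.

Suppose that $\theta^*$ is an endpoint of $I_{m-1}$. Then $f_m(\theta^*)=f_{m-1}(\theta^*)+\theta^*\mathbb Ea_m$. If $m=1$, the same endpoint identity applies to $T_\xi$ and $T_{\bar\xi}$, and (8) is an equality. If $m>1$, we delete level $m$ and replace $I_{m-1}$ by $\{\theta^*\}$, which changes all four terms by the same constant. We may therefore assume that $\theta^*$ is interior to $I_0,\dots,I_{m-1}$.

Finally, add to each $a_k$ an independent centered normal variable of standard deviation $\varepsilon$. Every function in (6) is Lipschitz with constant $\max\{|l|,|u|\}$, so each term of (8) changes by $O(\varepsilon)$. We may thus assume that $a_k$ has a positive, bounded, continuous, log-concave density $p_k$.

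*Step 2: Interpolation.* Let $U_1,U_2$ be independent and uniform on $(0,1)$. Put
$$X=f'(u-(u-l)U_1),\qquad A=\varphi'(u-(u-l)U_1),$$
$$Y=q_\xi(U_2),\qquad B=q_{\bar\xi}(U_2)-q_\xi(U_2).$$
Then $X$ and $A$ are nondecreasing in $U_1$, while $Y$ and $B$ are nondecreasing in $U_2$. All four have finite variance. For real $s$ and $t$, let $W=X+sA+Y+tB$, and run (6) from
$$G_0(y)=ly+(u-l)\,\mathbb E(W+y)^+ .$$
We suppress the dependence on $(s,t)$ in the notation.

By (4), the values of $G_m(0)$ at the corners of $[0,1]^2$ are the four terms of (8), apart from the summand $f(l)+s\varphi(l)+l\,\mathbb E(Y+tB)$. That summand cancels in (8). It is therefore enough to prove that $G_m(0)$ is twice continuously differentiable in $(s,t)$ and that $\partial_{st}G_m(0)\le0$ on $[0,1]^2$.

*Step 3: A covariance inequality.* Since $p_k$ is positive and $G_{k-1}$ is convex and not affine, $\partial_y\tilde G_k$ is continuous and strictly increasing in $y$. Its range is the interior of $I_{k-1}$. Hence
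$$\Lambda_k=\{y:\partial_y\tilde G_k(y)\in I_k\}$$
is a closed interval, possibly unbounded. It has nonempty interior for $k<m$, and it is a point for $k=m$. For fixed $(s,t)$, define
$$\kappa_1(w,y)=(u-l)\,p_1(-w-y),\qquad \kappa_{k+1}(w,y)=\int_{\Lambda_k}\kappa_k(w,z)\,p_{k+1}(z-y)\,dz .$$
The kernels $\kappa_1,\dots,\kappa_m$ are positive and bounded. By Prékopa's theorem they are log-concave in $(w,y)$.

For $Z\in\{1,A,B,AB\}$, put $\rho_k^Z(y)=\mathbb E[Z\,\kappa_k(W,y)]$. We claim that, for $s,t\ge0$,

$$
\rho_k^{AB}(y)\,\rho_k^1(y)\le\rho_k^A(y)\,\rho_k^B(y).\tag{9}
$$

This is a form of the classical negative dependence of independent variables given information on their sum [9, 13]. To verify it, let primes denote an independent copy, and write $\kappa=\kappa_k(\cdot,y)$, $W_1=X+sA$ and $W_2=Y+tB$. Expanding the product gives
$$2\,(\rho_k^{AB}\rho_k^1-\rho_k^A\rho_k^B)=\mathbb E\big[(A-A')(B-B')\,\kappa(W_1+W_2)\,\kappa(W_1'+W_2')\big].$$
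Interchanging $U_2$ and $U_2'$ and adding the two expressions, we obtain
$$4\,(\rho_k^{AB}\rho_k^1-\rho_k^A\rho_k^B)=\mathbb E\big[(A-A')(B-B')\,\Gamma\big],$$
where
$$\Gamma=\kappa(W_1+W_2)\kappa(W_1'+W_2')-\kappa(W_1+W_2')\kappa(W_1'+W_2).$$
If $U_1-U_1'$ and $U_2-U_2'$ have the same sign, then $(A-A')(B-B')\ge0$, and $\Gamma\le0$ by log-concavity of $\kappa$. If they have opposite signs, both inequalities reverse. This proves (9).

*Step 4: Induction.* We show that $\tilde G_k$ is twice continuously differentiable in $(y,s,t)$, that its second derivatives are bounded when $(s,t)$ stays in a bounded set, and that

$$
\partial_{yy}\tilde G_k=\rho_k^1,\qquad\partial_{ys}\tilde G_k=\rho_k^A,\qquad\partial_{yt}\tilde G_k=\rho_k^B,\qquad\partial_{st}\tilde G_k\le\rho_k^{AB}.\tag{10}
$$

The inequality, here and below, is asserted for $s,t\ge0$.

The function $w\mapsto\mathbb E(w+a_1)^+$ has second derivative $p_1(-w)$. Thus the assertions hold for $k=1$, with equality throughout (10).

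Suppose that they hold for $k$. A finite endpoint $z$ of $\Lambda_k$ solves $\partial_y\tilde G_k(z)=\theta$, where $\theta$ is an endpoint of $I_k$ interior to $I_{k-1}$. Since $\rho_k^1>0$, the implicit function theorem shows that $z$ is continuously differentiable in $(s,t)$, with $\partial_sz=-\rho_k^A(z)/\rho_k^1(z)$.

By (6), $G_k=\tilde G_k$ on $\Lambda_k$. Beyond the endpoint $z$,
$$G_k(y)=\tilde G_k(z)+\theta(y-z).$$
It follows that the gradient of $G_k$ at $(y,s,t)$ equals the gradient of $\tilde G_k$ at $(\pi,s,t)$, where $\pi$ is the point of $\Lambda_k$ nearest to $y$. This gradient is Lipschitz for bounded $(s,t)$. It is continuously differentiable except where $y$ is an endpoint of $\Lambda_k$.

Beyond $z$, we have $\partial_{yy}G_k=\partial_{ys}G_k=\partial_{yt}G_k=0$. Moreover, (10) and (9) give

$$
\partial_{st}G_k(y)=\partial_{st}\tilde G_k(z)-\frac{\rho_k^A(z)\rho_k^B(z)}{\rho_k^1(z)}\le\rho_k^{AB}(z)-\frac{\rho_k^A(z)\rho_k^B(z)}{\rho_k^1(z)}\le0 .\tag{11}
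$$

Thus, away from the endpoints, $G_k$ satisfies (10) with each $\rho_k^Z$ multiplied by the indicator of $\Lambda_k$.

If $k<m$, then $y+a_{k+1}$ almost surely avoids the endpoints. By dominated convergence, we may differentiate $\tilde G_{k+1}(y)=\mathbb E\,G_k(y+a_{k+1})$ twice under the expectation, and the second derivatives are continuous and bounded as required. Since
$$\int_{\Lambda_k}\rho_k^Z(z)\,p_{k+1}(z-y)\,dz=\rho_{k+1}^Z(y),$$
we obtain (10) for $k+1$.

For $k=m$, we have $\Lambda_m=\{z\}$ and $G_m(0)=\tilde G_m(z)-\theta^*z$. Its gradient in $(s,t)$ is that of $\tilde G_m$ evaluated at $z$, and so is continuously differentiable. The computation (11) gives $\partial_{st}G_m(0)\le0$. Integrating over $[0,1]^2$ proves (8). $\square$

### 2.3 Submodularity Results on Lattices and Sets

We now let components at all levels vary. Let $E=\{1,\dots,n\}$, assign to each $e\in E$ a level $k(e)\in\{1,\dots,m\}$, and let $\mathcal T_0,\dots,\mathcal T_n$ be subsets of $\mathbb R$.

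**Theorem 1.** *For $t_0\in\mathcal T_0$, let $f^{t_0}$ be a regular function whose domain contains $I_1$, nondecreasing in $t_0$ with respect to $\preceq$. For $e\in E$ and $t_e\in\mathcal T_e$, let $\xi_e(t_e)$ be log-concave and nondecreasing in $t_e$ with respect to $\le_d$. Suppose that variables with different indices $e$ are independent. Let $g(t)$ be the optimal value of (2) with*
$$f=f^{t_0},\qquad a_k=\sum_{e:\,k(e)=k}\xi_e(t_e).$$
*Then $g$ is submodular on $\mathcal T_0\times\cdots\times\mathcal T_n$.*

*Proof.* Number $E$ so that $k(1)\le\cdots\le k(n)$. By (5) and Lemma 2(i), $g(t)$ is computed by applying $T_{\xi_1(t_1)},\dots,T_{\xi_n(t_n)}$ to $f^{t_0}$ in this order, with a restriction at the end of each level. By Lemma 3(i), every intermediate function is regular.

Fix $0\le i<j\le n$, values $t_i<\bar t_i$ and $t_j<\bar t_j$, and all other coordinates. Let $f$ and $\bar f$ be the functions reached just before the $j$th operator, under $t_i$ and $\bar t_i$ respectively.

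We have $f\preceq\bar f$. For $i=0$ this relation holds at the start, and for $i\ge1$ it holds just after the $i$th operator by Lemma 3(iii). The later operators preserve it by Lemma 3(ii), and so do the restrictions.

The operations that follow the $j$th operator form a recursion of type (5), with intervals $I_{k(j)},\dots,I_m$ and fixed log-concave variables. The first of these variables is the sum of the remaining components at level $k(j)$, or zero if there are none. Lemma 4, with $\xi=\xi_j(t_j)$ and $\bar\xi=\xi_j(\bar t_j)$, is now the submodular inequality in coordinates $i$ and $j$. $\square$

**Corollary 1.** *Let $N$ be finite and $f$ be regular. Let $\eta$ and $\xi_{ik}$, for $i\in N$ and $1\le k\le m$, be independent and log-concave. For $S\subseteq N$ and $Q\ge0$, let $g(S,Q)$ be the optimal value of (2) with*
$$a_k=\sum_{i\in S}\xi_{ik}\quad(k<m),\qquad a_m=Q\eta+\sum_{i\in S}\xi_{im}.$$
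*Then $g$ is submodular on $2^N\times\mathbb R_+$.*

*Proof.* Apply Theorem 1 to the components $Q\eta$ and $t_{ik}\xi_{ik}$, where $t_{ik}$ is the indicator of $i\in S$. Unions and intersections correspond to coordinatewise maxima and minima. $\square$

The case $m=1$, $Q=0$ and $f$ affine is the newsvendor theorem of [5]. Before turning to multi-echelon systems, we give a direct application in which no stationarity is needed.

**Example 2.** A coalition must cover its demand $a_1+\cdots+a_m$ on a delivery date. The forecast revisions $a_m,\dots,a_1$ are observed in this order. When $k$ revisions remain, the coalition may buy at price $u_k$ and sell at price $l_k$. Trading starts at the single price $\theta^*$, and the spread widens as delivery approaches. With $f=0$ on $I_0$, recursion (6) is the dynamic program for the minimum expected cost, where $y$ is the uncovered part of the current forecast. If the members' revisions are independent and log-concave, Corollary 1 shows that this procurement game is submodular.

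## 3 Multi-Echelon Inventory Games

We consider a periodic review system whose stocking points form a rooted tree. The root, denoted by $0$, orders from an outside supplier, and every other node is replenished by its parent.

Node $v$ has an integer lead time $L_v\ge0$; at a leaf, $L_v$ includes the review period. It also has an echelon holding cost rate $h_v\ge0$, with $h_0>0$. We write $H_v$ for the sum of these rates along the path from $0$ to $v$, both ends included. Unmet demand at a leaf $\ell$ is backlogged at cost rate $b_\ell>0$.

The set of retailers is $N=\{1,\dots,n\}$. Each retailer is served from one leaf, and several may share a leaf. Except in Theorem 3, we assume that demands are independent across retailers and periods, and that retailer $i$ has the same log-concave demand density in every period, with mean $\mu_i\ge0$.

Let $\mu(S)=\sum_{i\in S}\mu_i$. Let $S_v$ be the set of members of $S$ served at or below $v$, and let $D_v(S)$ be their total demand over $L_v$ periods. Coalition $S$ uses the nodes with $S_v\neq\emptyset$.

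To model consolidation, we let each coalition select a batch size $Q$ from a nonempty menu $\mathcal Q\subseteq[0,\infty)$. The root then orders integer multiples of $Q$, where $Q=0$ means that order sizes are unrestricted. Ordering costs $c(Q)\ge0$ per unit, and $c$ is nonincreasing. For example, a setup cost $K$ per batch gives $c(Q)=K/Q$ on $\mathcal Q=(0,\infty)$.

For $S\neq\emptyset$, the Clark–Scarf recursion over the nodes used by $S$ is

$$
\begin{aligned}
R_\ell(x)&=(b_\ell+H_\ell)(-x)^+ &&\text{for a leaf }\ell,\\
C_v(y)&=\mathbb E\,[\,h_v(y-D_v(S))+R_v(y-D_v(S))\,] &&\text{for every }v,\\
R_v(x)&=\inf\Big\{\sum_wC_w(y_w):\sum_wy_w\le x\Big\}&&\text{for a non-leaf }v,
\end{aligned}\tag{12}
$$

where $w$ runs over the children of $v$ used by $S$. Let $U$ be uniform on $[-\tfrac12,\tfrac12]$ and independent of the demands. The characteristic cost function is defined by $V(\emptyset)=0$ and

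$$
V(S)=\inf_{Q\in\mathcal Q}\Big\{c(Q)\mu(S)+\inf_y\mathbb E\,C_0(y+QU)\Big\}.\tag{13}
$$

If the tree is a path with the root at one end, we call $(N,V)$ the *serial game*. For nonnegative demands, $V(S)$ is then the minimum long-run average cost over all batch sizes and all nonanticipating policies. See [7, 11, 4] for $Q=0$ and [3] for batch ordering. Briefly, a root inventory position $y$ leads to expected cost at least $C_0(y)$, with equality under echelon base-stock policies downstream. The position modulo $Q$ cannot be controlled and is asymptotically uniform, and an $(r,nQ)$ policy keeps the position in the best interval of length $Q$. For a single node with $c(Q)=K/Q$, formula (13) is also the cost of the standard $(r,Q)$ model [25].

For a general tree, we call $(N,V)$ the *distribution game*. Here (13) is the usual lower bound on the optimal cost, obtained by allowing negative shipments. It is known as the *balance relaxation* [10, 8].

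Other conventions on when holding costs are charged within a period change $V$ by an additive set function, which affects none of our results. As is customary, we also use (13) for normal demands.

We first express $V$ in the terms of Section 2. Let $F_\ell^S=0$ on $[-H_\ell,b_\ell]$ for a leaf $\ell$, and for the other nodes let

$$
F_v^S=\Big(\sum_wT_{D_w(S)}F_w^S\Big)\Big|_{[-H_v,\infty)} .\tag{14}
$$

The domain of $F_v^S$ runs from $-H_v$ to the smallest $b_\ell$ among the leaves used at or below $v$, so it contains $0$. Define the pipeline holding cost
$$\alpha(S)=\sum_v(H_v-h_v)\,\mathbb ED_v(S),$$
which is additive in $S$.

**Lemma 5.** *For every $S\ne\emptyset$,*

$$
V(S)=\alpha(S)+\inf_{Q\in\mathcal Q}\big\{c(Q)\mu(S)+T_{D_0(S)+QU}F_0^S(0)\big\}.\tag{15}
$$

*Proof.* We omit $S$ from the notation. Let $\alpha_v$ be the part of the sum defining $\alpha$ that comes from proper descendants of $v$. We claim that
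$$R_v(x)+H_vx=\alpha_v+F_v^*(-x).$$
At a leaf, both sides equal $\max\{H_vx,-b_vx\}$. If the claim holds at $w$, then (12) and Lemma 2(i) give

$$
C_w(y)+(H_w-h_w)y=\alpha_w+(H_w-h_w)\mathbb ED_w+(T_{D_w}F_w)^*(-y).\tag{16}
$$

For a child $w$ of $v$ we have $H_w-h_w=H_v$. Hence, for $\theta\ge-H_v$,
$$\inf_x\{R_v(x)+(H_v+\theta)x\}=\sum_w\inf_y\{C_w(y)+(H_v+\theta)y\}=\alpha_v+F_v(\theta).$$
For $\theta<-H_v$ the first and last expressions are both $-\infty$, because $R_v$ is nonincreasing. The function $R_v$ is convex, and it is real-valued because $F_v(0)$ is finite. Conjugate duality now gives the claim at $v$.

At the root, (16) reads $C_0(y)=\alpha+(T_{D_0}F_0)^*(-y)$. Since $U$ is symmetric,
$$\mathbb E\,C_0(y+QU)=\alpha+(T_{D_0+QU}F_0)^*(-y).$$
Taking the infimum over $y$ proves (15). $\square$

### 3.1 Submodularity of the Serial Game

**Theorem 2.** *With stationary, independent, log-concave demands, the serial game is submodular. This holds for any number of stages, any menu $\mathcal Q$ of top-stage batch sizes, and any nonincreasing unit ordering cost $c\ge0$.*

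*Proof.* List the nodes from the leaf to the root as $v_1,\dots,v_m$, and let $b$ be the backlog cost rate. Set
$$f=0\text{ on }[-H_{v_1},b],\qquad I_k=[-H_{v_{k+1}},b]\quad(1\le k<m),\qquad I_m=\{0\}.$$
These intervals are nested, and $f$ is regular. Let the $\xi_{ik}$ be independent, with $\xi_{ik}$ distributed as the demand of retailer $i$ over $L_{v_k}$ periods, and let $\eta=U$. Then (14) is recursion (5), and (15) becomes
$$V(S)=\alpha(S)+\inf_{Q\in\mathcal Q}\{c(Q)\mu(S)+g(S,Q)\},$$
with $g$ as in Corollary 1. For $Q=0$ this is formulation (1).

The function $g$ is submodular in $(S,Q)$ by Corollary 1. So is $c(Q)\mu(S)$, because $c$ is nonincreasing and $\mu$ is additive and nonnegative. The infimum over $Q$ is therefore submodular in $S$.

At $S=\emptyset$ the formula gives a nonnegative number, since $x\equiv0$ is feasible in (2). Lowering the value at the empty set to $V(\emptyset)=0$ preserves submodularity. $\square$

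Rosling [18] showed that an assembly system without batching is equivalent in the long run to a serial system. The parameters of that serial system do not depend on demand, and the two costs differ by a term proportional to mean demand. Theorem 2 therefore also covers such assembly systems.

The same argument yields comparative statics for a single firm.

**Corollary 2.** *In the setting of Theorem 2, fix $S\ne\emptyset$ and regard its cost as a function $V(L)$ of the vector of lead times. Let $e_j$ be the $j$th unit vector. For all stages $j$ and $k$, including $j=k$,*
$$V(L+e_j+e_k)-V(L+e_j)\le V(L+e_k)-V(L).$$
*If $\mathcal Q$ is finite, the largest optimal batch size is nondecreasing in each lead time and in the coalition.*

*Proof.* In Corollary 1, use one index for each period of each lead time. Its variable is one period's demand of $S$ at the corresponding level, and zero at all other levels. The term $c(Q)\mu(S)$ does not depend on $L$, and $\alpha$ is linear in $L$. After minimizing over $Q$, the cost is thus submodular in the set of periods present. Adding two distinct periods gives the inequality.

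For the last assertion, suppose that $Q$ is optimal for a set of periods or of retailers, and that $\bar Q$ is optimal for a superset. Joint submodularity shows that $Q\vee\bar Q$ is also optimal for the superset. $\square$

Thus shortening any lead time weakly increases the saving from every further reduction, anywhere in the chain.

We next show that the class of demand distributions in Theorem 2 cannot be enlarged.

**Theorem 3.** *Let $d$ be an integrable random variable that is not log-concave. There is a one-stage game with four independent demands, one distributed as $d$ and three normal, that is not submodular.*

*Proof.* Take $L_0=1$, $\mathcal Q=\{0\}$, $c=0$, holding cost $h\in(0,1)$ and backlog cost $1-h$. The cost is unchanged when a constant is added to demand. For $\tau>0$ and an independent standard normal $Z$, put
$$G(y,\tau)=\mathbb E(d+\sqrt\tau Z-y)^+,\qquad\Phi(\tau)=\min_y\{h(y-\mathbb Ed)+G(y,\tau)\}.$$
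Let $p_\tau$ be the smooth positive density of $d+\sqrt\tau Z$. Then $G_{yy}=p_\tau$ and $G_\tau=p_\tau/2$. At the minimizer $y$ we obtain
$$\Phi''(\tau)=G_{\tau\tau}-\frac{G_{\tau y}^2}{G_{yy}}=\tfrac14\,p_\tau(y)\,(\log p_\tau)''(y).$$

Log-concavity is preserved by weak limits, so $(\log p_\tau)''(y)>0$ for some $\tau$ and $y$. Choose $h=\mathbb P(d+\sqrt\tau Z>y)$, which makes this $y$ the minimizer. For small $\delta>0$,
$$\Phi(\tau+2\delta)+\Phi(\tau)>2\Phi(\tau+\delta).$$
Give retailer 1 the demand $d$, and give retailers 2, 3 and 4 normal demands with variances $\tau$, $\delta$ and $\delta$. The coalitions $\{1,2,3\}$ and $\{1,2,4\}$ violate submodularity. $\square$

### 3.2 Population Monotonicity of the Distribution Game

The deterministic one-warehouse multiple retailer game under power-of-two policies is submodular [12]. Together with Theorem 2, this suggests that its stochastic counterpart should be submodular too. It is not.

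**Example 3.** A warehouse supplies three retailers, each with its own leaf. Let all $L_v$ and $b_\ell$ equal $1$, let $h_0=1$ and $h_\ell=0$, and let $\mathcal Q=\{0\}$ and $c=0$. Demands are normal with common mean $\mu$ and standard deviations $(\sigma_1,\sigma_2,\sigma_3)=(2,1,1)$.

All functions in (14) have domain $[-1,1]$, and the slope variable of $F_0^S$ is normal with standard deviation $\sum_{i\in S}\sigma_i$. Lemma 5 gives the formula of Eppen and Schrage [10]:
$$V(S)-\alpha(S)=\sqrt{2/\pi}\,\Big[\Big(\sum_{i\in S}\sigma_i\Big)^2+\sum_{i\in S}\sigma_i^2\Big]^{1/2}.$$
Since $\sqrt{22}+\sqrt8>2\sqrt{14}$, we have $V(N)+V(\{1\})>V(\{1,2\})+V(\{1,3\})$.

The failure is not caused by the relaxation. By continuity, it persists if each demand is conditioned to lie within $M$ standard deviations of its mean, for a large $M$. In the relaxed optimum the warehouse orders up to a fixed level. When the available echelon stock is $x$, it sets the position of retailer $i$ to
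$$\mu+\sigma_i\,\frac{x-\mu|S|}{\sum_{j\in S}\sigma_j}.$$
Every shipment then differs from $\mu$ by an amount that is bounded independently of $\mu$. For large $\mu$ no shipment is negative, so $V$ is the true optimal cost.

The main practical consequence of submodularity can still be recovered. A *population monotonic allocation scheme* [22] assigns shares $\psi_i(S)$, for $i\in S\subseteq N$, such that
$$\sum_{i\in S}\psi_i(S)=V(S),\qquad\psi_i(\bar S)\le\psi_i(S)\quad\text{whenever }i\in S\subseteq\bar S .$$
Each vector $\psi(S)$ then lies in the core of the subgame on $S$. We construct such a scheme by splitting the cost among the nodes and applying Theorem 1 at each node.

**Theorem 4.** *With stationary, independent, log-concave demands, the distribution game defined by the balance relaxation (13) has a population monotonic allocation scheme. This holds for every tree, with node-dependent lead times and cost rates, any menu $\mathcal Q$ of root batch sizes, and any nonincreasing $c\ge0$.*

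*Proof.* We first claim that $F_v^S$ is regular, and that $F_v^S\preceq F_v^{\bar S}$, whenever $S\subseteq\bar S$ and $S_v\ne\emptyset$. This is clear at a leaf, and regularity passes from children to parents by Lemma 3(i).

For a child $w$ used by $S$, Lemma 1 gives $D_w(S)\le_dD_w(\bar S)$. By induction and parts (iii) and (ii) of Lemma 3,
$$T_{D_w(S)}F_w^S\preceq T_{D_w(\bar S)}F_w^S\preceq T_{D_w(\bar S)}F_w^{\bar S}.$$
A child used only by $\bar S$ adds a concave term to (14) and can only shrink the domain. This proves the claim.

For a regular $f$ with $0\in\operatorname{dom}f$ and a nonempty set $A\subseteq N_v$, define
$$\Delta_v(f,A)=T_{D_v(A)}f(0)-f(0)\qquad(v\neq0),$$
$$\Delta_0(f,A)=\inf_{Q\in\mathcal Q}\{c(Q)\mu(A)+T_{D_0(A)+QU}f(0)\}-f(0).$$
Set $\Delta_v(f,\emptyset)=0$ for every $v$.

We have $F_\ell^S(0)=0$ at leaves. At the other nodes, (14) gives
$$F_v^S(0)=\sum_w\big[F_w^S(0)+\Delta_w(F_w^S,S_w)\big].$$
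Hence (15) telescopes to

$$
V(S)=\alpha(S)+\sum_{v:\,S_v\ne\emptyset}\Delta_v(F_v^S,S_v).\tag{17}
$$

Let $[i]=\{1,\dots,i\}$, with $[0]=\emptyset$. Define
$$\psi_i(S)=\alpha(\{i\})+\sum_{v:\,i\in S_v}\Big(\Delta_v\big(F_v^S,S_v\cap[i]\big)-\Delta_v\big(F_v^S,S_v\cap[i-1]\big)\Big).$$
At each node, the members pay their marginal costs in a fixed order, as in [22]. The downstream function $F_v^S$, however, is held at its value for the whole coalition. By (17), the shares sum to $V(S)$.

In view of the claim, it remains to show that

$$
\Delta_v(\bar f,\bar A\cup\{i\})-\Delta_v(\bar f,\bar A)\le\Delta_v(f,A\cup\{i\})-\Delta_v(f,A)\tag{18}
$$

for regular $f\preceq\bar f$ with $0\in\operatorname{dom}\bar f$, for $i\in N_v$, and for $A\subseteq\bar A\subseteq N_v\setminus\{i\}$.

Apply Theorem 1 with $m=1$ and $I_1=\{0\}$, letting $t_0$ select $f$ or $\bar f$. It shows that $T_{D_v(A)+QU}f^{t_0}(0)$ is submodular in $(t_0,A,Q)$. Setting $Q=0$ proves (18) for $v\ne0$.

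For $v=0$, add $c(Q)\mu(A)$ and minimize over $Q$. It follows that the formula defining $\Delta_0$ is submodular in $(t_0,A)$, when it is also applied to $A=\emptyset$. This proves (18) for $A\ne\emptyset$.

Finally, let $A=\emptyset$. The formula for $\Delta_0$ is nonnegative at the empty set, by Lemma 2(ii) with $x\equiv0$. Therefore
$$\Delta_0(\bar f,\bar A\cup\{i\})-\Delta_0(\bar f,\bar A)\le\Delta_0(\bar f,\{i\}).$$
If $x$ takes values in $\operatorname{dom}\bar f$ and has mean zero, Jensen's inequality gives $\mathbb E(\bar f-f)(x)\le(\bar f-f)(0)$. By Lemma 2(ii),
$$T_a\bar f(0)-\bar f(0)\le T_af(0)-f(0)\quad\text{for every }a.$$
Hence $\Delta_0(\bar f,\{i\})\le\Delta_0(f,\{i\})$, which completes the proof of (18). $\square$

When the relaxation is not exact, these shares recover the relaxed cost rather than the true optimal cost. Since $V$ is a lower bound, they still charge no coalition more than its true stand-alone cost.

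## 4 Concluding Remarks

We have shown that independent log-concave sources of uncertainty are substitutes in optimization over a scenario-tree polymatroid, whatever the levels at which they enter. Consequently, the serial pooling game with such demands is submodular, including the savings from batching at the top stage. Once the network branches, submodularity can fail, but population monotonicity remains under the balance relaxation.

Three cases are not covered by our proofs: setup costs at internal nodes, integer-valued demands, and distribution systems in which the balance relaxation is not exact. Theorem 3 rules out extending Theorem 2 by adding nondegenerate discrete distributions to the log-concave class. However, Chen et al. [5] obtain population monotonic schemes for newsvendor games with discrete log-concave demands, and it would be interesting to know whether such schemes exist for multi-echelon systems.
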